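# A Coding Theorem for the Atoms of Partial Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Williams and Beer draw the information that sources provide about a target $S$ as a diagram of overlapping regions, with their redundancy measure $I_{\min}$ in the role of intersection. We ask what these regions are sets of. For finite variables, we show that they are asymptotically sets of positions in a compressed file. One can encode $N$ independent copies of $S$ in $NH(S)+o(N)$ bits so that almost every bit, given the bits before it, is either nearly determined by a source or nearly independent of it. The number of bits determined by every member of a collection of sources is $NI_{\min}+o(N)$. A single sequence of codes, built from the distribution of $S$ alone, does this for any finite collection of sources. We then prove a converse. Among decompositions defined on all finite systems with a given number of variables, that of Williams and Beer is the only one that counts bits in this sense, is an average over target outcomes, and treats an independent subsystem seen identically by all sources as pure redundancy. Without the last condition, we find the least and greatest possible redundancy of a pair of sources.

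## I. INTRODUCTION

The central quantities of information theory are justified by coding theorems. Entropy is the length of a compressed file, and mutual information is the amount by which side information shortens it. The partial information decomposition of Williams and Beer [1] divides mutual information into nonnegative atoms, also measured in bits. These are displayed in a PI-diagram, in which each source occupies a region and the redundancy $I_{\min}$ measures an intersection of regions. However, the regions are introduced by analogy, and no bits are identified that belong to one atom rather than another.

Later work has mostly sought meaning by replacing $I_{\min}$, which was criticized for comparing amounts of information without regard to content [2,3]. Decision problems lead to measures based on the Blackwell order [4,5], and key agreement leads to candidates for the unique information of two sources [6,7].

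Closest to our question is the work of Rauh [8], who observed that the atoms correspond to the access structures of secret sharing. He proposed, informally, that an atom measures how much a system resembles a secret sharing scheme. He also identified two obstacles: a general target does not split into shared secrets, and imposing the expected values on targets that do split forces negative atoms. More recently, the atoms of $I_{\min}$ have been described algebraically as a mixture of chains [9], and the simpler minimum mutual information has been characterized axiomatically for two sources [10]. We know of no earlier coding theorem for $I_{\min}$, nor of an operational characterization of it.

Here we give both. We first define what it means for a decomposition to count the bits of a code. We then construct codes whose bits are counted by the atoms of Williams and Beer, for every finite system and any number of sources. Finally, we show that this property, together with two structural conditions, determines $I_{\min}$. Formal statements and proofs are in Appendix B.

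## II. REGIONS AS SETS OF BITS

A *system* consists of a target $S$ and variables $\mathbf R=\{R_1,\dots,R_n\}$, all finite. Outcomes of probability zero are discarded, and $\log$ has base two. A *source* is a nonempty subset of $\mathbf R$. As in [1], the nonempty antichains of sources are ordered by writing $\beta\preccurlyeq\alpha$ when every member of $\alpha$ contains a member of $\beta$.

A *decomposition* assigns to each system real atoms $\Pi(\alpha)$ whose cumulative sums
$$
I_\cap(\alpha)=\sum_{\beta\preccurlyeq\alpha}\Pi(\beta)
$$
satisfy $I_\cap(\{\mathbf A\})=I(S;\mathbf A)$. The redundancy $I_\cap$ and the atoms determine each other. Williams and Beer take $I_\cap$ to be
$$
I_{\min}(\alpha)=\sum_s p(s)\min_{\mathbf A\in\alpha}I(S=s;\mathbf A),\tag{1}
$$
where $I(S=s;\mathbf A)=D\big(p(\mathbf a|s)\,\|\,p(\mathbf a)\big)$ is the specific information.

Now consider $N$ independent trials of the system. A *code* is a string of bits $X_1,\dots,X_m$ computed from $S^N$, possibly with independent randomness. The *gain* of a source at position $j$ is
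$$
g_j(\mathbf A)=I(X_j;\mathbf A^N\mid X^{j-1})\in[0,1],\tag{2}
$$
where $X^{j-1}=(X_1,\dots,X_{j-1})$. A gain of one means that the bit is a fair coin given its predecessors, but is determined once the source is supplied. A gain of zero means that the source is of no help. Define
$$
K(\mathbf A)=\{j:g_j(\mathbf A)>\tfrac12\},\qquad
d(\mathbf A)=\sum_j\min\{g_j(\mathbf A),1-g_j(\mathbf A)\}.\tag{3}
$$
We call $K(\mathbf A)$ the set of positions *known* to $\mathbf A$. The defect $d(\mathbf A)$ measures how far the gains are from being all or nothing. This way of reading a code is borrowed from source polarization [11], and intersections of such index sets appear in the study of polar codes for several channels [12].

Since $K(\mathbf A)\subseteq K(\mathbf B)$ whenever $\mathbf A\subseteq\mathbf B$, these sets are nested like the regions of a PI-diagram. The *type* of a position in $K(\mathbf R)$ is the antichain of minimal sources that know it. A sequence of codes *realizes* $\Pi$ on a system if $d(\mathbf A)=o(N)$ for every source and there are $N\Pi(\alpha)+o(N)$ positions of each type $\alpha$. By Möbius inversion, the second requirement is equivalent to
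$$
\frac1N\Big|\bigcap_{\mathbf A\in\alpha}K(\mathbf A)\Big|\longrightarrow I_\cap(\alpha)\quad\text{for all }\alpha.\tag{4}
$$
A decomposition *counts bits* if on each system some sequence of codes realizes it. Its atoms are then necessarily nonnegative.

For example, let $S=(R_1,R_2)$ consist of two independent fair bits. Here $I_{\min}$ reports one bit of redundancy and one of synergy, which is the usual objection to it [2]. The code $X_1=R_1\oplus R_2$, $X_2=R_1$ has exactly these types, since the first bit needs both sources and, after it, either source gives the second. (This re-encoding is used for impossibility results in [13,14].) The code $(R_1,R_2)$ has two unique bits instead. Thus different codes can realize different decompositions, and it is not evident that any code realizes Eq. (1) on a general system.

## III. A CODE FOR $I_{\min}$

Our codes are built from *disclosures*. A disclosure is a sequence of finite variables $V_1,\dots,V_L$, generated from one copy of $S$ and independent randomness, that together determine $S$. Put
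$$
f_k(\mathbf A)=I(V_k;\mathbf A\mid V^{k-1}),\qquad
F_V(\alpha)=\sum_k\min_{\mathbf A\in\alpha}f_k(\mathbf A).\tag{5}
$$

Suppose each step is described, over all trials, by a segment of random hash bits [15]. A source learns nothing about the next bit until it has seen enough of the segment to decode that step, after which it knows the rest. Within a segment the known sets are therefore nested, and their intersection is the smallest of them. This produces the redundancy $F_V$ (Lemma 1).

The one-step disclosure $V_1=S$ gives the minimum mutual information $I_{\rm MMI}(\alpha)=\min_{\mathbf A\in\alpha}I(S;\mathbf A)$ [16]. This case is essentially the familiar use of hashing to share a secret key [17].

To obtain $I_{\min}$, we need steps whose gains are proportional to specific information. The question "is $S=s$?" does not work, because the answer "no" is informative and changes the prior for all later questions. Instead, draw an independent ticket $T$ uniformly from $\{1,\dots,r\}$. In round $i$, go through the outcomes $s$ in turn and ask
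$$
\text{"is }T=i\text{ and }S=s\text{?"}\tag{6}
$$
A "yes" is now rare. Like a rarely used channel input [18], it contributes a divergence, here $\frac{p(s)}rI(S=s;\mathbf A)$. Outside the last few rounds a "no" barely moves the posterior, and a full round of negative answers restores the prior exactly. For a target with $q$ outcomes we obtain
$$
|F_V(\alpha)-I_{\min}(\alpha)|\le \frac{q\log(er)}{r},\tag{7}
$$
whatever the sources.

Letting $r$ grow gives the coding theorem (Theorem 1). **For every finite target there is a sequence of deterministic codes, of length $NH(S)+o(N)$ and with vanishing decoding error, that realizes the Williams–Beer decomposition on every finite system with that target.** The encoder needs to know neither what the sources are nor how many there are.

Each region of the PI-diagram is thus a set of positions in one file, and the remaining $NH(S|\mathbf R)+o(N)$ positions lie outside the diagram. Given its predecessors, a typical bit of type $\alpha$ is a nearly perfect shared secret whose minimal authorized sets are the members of $\alpha$. This makes Rauh's interpretation quantitative.

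Redundancy also acquires a direct meaning. If the $NI_{\min}(\alpha)+o(N)$ positions in Eq. (4) are erased, any one source $\mathbf A\in\alpha$ restores them up to a residual entropy of $o(N)$. Indeed, by the chain rule that entropy is at most $d(\mathbf A)$.

As an illustration, take the example in Fig. 4A of [1]. Here $S$ is uniform on $\{0,1,2\}$, $R_1$ indicates $S=2$, and $R_2$ indicates $S=1$. Hashing $S^N$ directly gives only $o(N)$ unique bits. In our code, up to $o(N)$, the questions about outcome 2 produce $N/3$ bits unique to $R_1$, those about outcome 1 produce $N/3$ bits unique to $R_2$, and those about outcome 0 produce $N/3$ synergistic bits. The other $N(\log3-1)$ bits are redundant.

## IV. WHY $I_{\min}$ IS FORCED

Counting bits is more restrictive than nonnegativity. Let $S$ be a fair bit, let $R_1$ flip it with probability $1/4$, and let $R_2$ erase it with probability $3/4$. Then $R_2$ is less noisy than $R_1$ in the sense of [19], and every decomposition that counts bits gives $R_1$ no unique information (see the remark after Lemma 3). Yet $R_1$ is not a garbling of $R_2$, since its guessing error is $1/4$ against $3/8$. Hence the measure of [4], whose unique information vanishes only for garblings, does not count bits.

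To distinguish among the decompositions that do, we fix $n\ge2$ and consider two conditions.

**(O) Averaging over outcomes.** There are functions $\pi_\alpha$ such that, on every system,
$$
\Pi(\alpha)=\sum_s p(s)\,\pi_\alpha\big(p(\mathbf r|s),\,p(\mathbf r)\big).\tag{8}
$$
The two arguments are whole distributions of $\mathbf R$. No sign, continuity or symmetry condition is placed on $\pi_\alpha$. Besides $I_{\min}$, the pointwise measures of [13,20] have this form.

**(C) Common subsystems are redundant.** If $(C,C')$ is independent of $(S,\mathbf R)$, then replacing $S$ by $(S,C)$ and every $R_i$ by $(R_i,C')$ changes only the bottom atom $\{1\}\{2\}\cdots\{n\}$.

We first ask what (O) allows by itself. Join the marginal distribution of a source to its distribution given $s$ by the ray $p_t=(1-t)p(\mathbf a)+t\,p(\mathbf a|s)$, and set
$$
\phi_{s,\mathbf A}(t)=D(p_t\|p_0),\qquad
J_{s,\mathbf A}(t)=\phi''_{s,\mathbf A}(t)=\log e\sum_{\mathbf a}\frac{(p(\mathbf a|s)-p(\mathbf a))^2}{p_t(\mathbf a)}.\tag{9}
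$$
Since $\phi(0)=\phi'(0)=0$, Taylor's formula gives $I(S=s;\mathbf A)=\int_0^1(1-t)J_{s,\mathbf A}(t)\,dt$. Moving the minimum inside this integral defines
$$
I_{\rm ray}(\alpha)=\sum_sp(s)\int_0^1(1-t)\min_{\mathbf A\in\alpha}J_{s,\mathbf A}(t)\,dt.\tag{10}
$$
(A different outcome-wise refinement of $I_{\min}$, based on the Blackwell order, appears in [21].)

The decomposition defined by $I_{\rm ray}$ satisfies (O), and it counts bits for any number of sources (Theorem 2). Moreover, every decomposition that satisfies (O) and counts bits obeys
$$
I_{\rm ray}(\alpha)\le I_\cap(\alpha)\le I_{\min}(\alpha)\tag{11}
$$
when $\alpha$ is a pair of sources (Theorem 3). Both ends are attained, and the upper bound holds for every $\alpha$.

Condition (C) closes the gap. A common subsystem adds the same independent noise to the log-likelihood ratio of every source. When this noise is widely spread, $I_{\rm ray}$ can detect only differences between the means of these ratios, and the means are the specific informations. That independent noise can reduce a comparison of distributions to a comparison of means is an idea of Pomatto, Strack and Tamuz [22].

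We arrive at the converse (Theorem 4). **The Williams–Beer decomposition is the only decomposition of all finite systems with $n$ source variables that counts bits and satisfies (O) and (C).**

None of the three hypotheses can be omitted, even for $n=2$. Without (O), we may take $I_{\rm MMI}$.

Without (C), we may take $I_{\rm ray}$. To see that it differs from $I_{\min}$, let $S$ be two fair bits, let $R_1$ be the first of them, and let $R_2$ erase $S$ with probability $1/2$. For every $s$, the integrands $(1-t)J$ are $\frac{\log e}{1+t}$ and $\frac{3\log e}{2+6t}$. They cross at $t=1/3$, giving $I_{\rm ray}=\frac52-\log3\approx0.915$, whereas $I_{\min}=1$.

Finally, counting bits cannot be weakened to nonnegativity. Let $R_\wedge$ be the Gács–Körner common part of $R_1$ and $R_2$ [23], and write $i_s(\cdot)=I(S=s;\cdot)$. Consider the redundancy
$$
\sum_sp(s)\max\{i_s(R_\wedge),\ i_s(R_1)+i_s(R_2)-i_s(R_1,R_2)\}.
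$$
It satisfies (O), and its atoms are nonnegative by data processing. It satisfies (C) because a common subsystem raises both entries by the same amount. But it vanishes on the two-bit example of Section II.

## V. DISCUSSION

We have shown that the PI-diagram of Williams and Beer is, asymptotically, the diagram of an actual family of sets. Its points are positions in a compressed description of the target, and its atoms are nonnegative because they count these positions. We have also shown that no other decomposition of finite systems has this property together with (O) and (C).

These results qualify the objection that $I_{\min}$ ignores content. Sources that $I_{\min}$ calls redundant do know the same bits, provided each bit is read in the context of those before it. Some such context is unavoidable: when $p(s,\mathbf r)$ has full support, the sources alone cannot reliably recover any function of $S^N$ with positive entropy rate [23]. Whether this notion of sameness suits a particular application remains a modelling choice.

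Two questions are left open. We have proved the lower bound in Eq. (11) only for pairs, which suffices for uniqueness, and we do not know whether it holds for larger collections. In addition, our codes come from random hashing, and we do not give an efficient construction.

## APPENDIX A: TOOLS

Besides the chain rule, data processing and Fano's inequality, we quote one result.

**Strong functional representation lemma** (Li and El Gamal [24, Theorem 1 and Eq. (1)]). *For finite variables $X$ and $Y$, there is a finite variable $Z$, independent of $X$, such that $Y$ can be represented as a function of $(X,Z)$ and*
$$
H(Y|Z)\le I(X;Y)+\log(I(X;Y)+1)+4.
$$

Two further devices are standard, and are verified where we use them. These are the sum identity of Csiszár and Körner [25] and the generation of a prescribed martingale of posteriors [26].

We write $[x]_+=\max\{x,0\}$. For a decomposition $\Pi$, we let $U(\mathbf A\setminus\mathbf B)$ be the sum of $\Pi(\beta)$ over those $\beta$ with $\beta\preccurlyeq\{\mathbf A\}$ and $\beta\not\preccurlyeq\{\mathbf B\}$. A realization of $\Pi$ has $|K(\mathbf A)\setminus K(\mathbf B)|/N\to U(\mathbf A\setminus\mathbf B)$.

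## APPENDIX B: SUPPORTING PROOFS

Throughout, $S$ has $q$ outcomes.

**Lemma 1.** *Fix a disclosure $V$ of $S$, finitely many systems with target $S$, and $\eta>0$. For all large $N$ there is a deterministic code of length at most $N(H(S)+\eta)$, from which $S^N$ can be decoded with error probability at most $\eta$, such that in each of the systems, for all $\mathbf A$ and $\alpha$,*
$$
d(\mathbf A)\le\eta N,\qquad
\bigg|\,\Big|\bigcap_{\mathbf A\in\alpha}K(\mathbf A)\Big|-NF_V(\alpha)\bigg|\le\eta N.
$$

*Proof. Step 1: making the randomness public.* Let a bar denote a block of $\ell$ trials, and put $c=\log(\ell\log q+1)+4$. For each $k$ and each value $v$ of $\bar V^{k-1}$, apply the representation lemma to the conditional law of $(\bar S,\bar V_k)$ given $v$. Take the resulting variables $Z_{k,v}$ independent of each other and of the system, and collect them in $Z$.

Generating $\bar V_1,\dots,\bar V_L$ in turn makes them functions of $(\bar S,Z)$ with the correct joint law, and
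$$
H(\bar V_k|\bar V^{k-1},Z)\le I(\bar S;\bar V_k|\bar V^{k-1})+c.
$$
Summing, and using the Markov chain $(Z,\bar V^L)-\bar S-\bar{\mathbf A}$, we get
$$
I(\bar{\mathbf A};Z|\bar V^k)\le I(\bar S;Z|\bar V^k)=H(\bar V^k|Z)-I(\bar S;\bar V^k)\le Lc.
$$
Also, since $Z$ is independent of $\bar{\mathbf A}$,
$$
I(\bar V^k;\bar{\mathbf A}|Z)=\ell I(V^k;\mathbf A)+I(\bar{\mathbf A};Z|\bar V^k).
$$
Set $h_k(\mathbf A)=H(\bar V_k|\bar V^{k-1},Z,\bar{\mathbf A})$ and $h_k=h_k(\emptyset)$. Taking differences in $k$, and recalling that $\bar V^L$ determines $\bar S$, we obtain
$$
|h_k-h_k(\mathbf A)-\ell f_k(\mathbf A)|\le Lc,\qquad \sum_kh_k=\ell H(S).\tag{B1}
$$
Fix $\ell$ so large that $L^2c/\ell<\eta/2$.

*Step 2: hashing.* Take $M=\lfloor N/\ell\rfloor$ blocks, each with its own $Z$, and let $W_k$ list their values of $\bar V_k$. Segment $k$ of the code consists of the values at $W_k$ of $\lceil Mh_k+M^{2/3}\rceil$ independent, uniformly random Boolean functions. The leftover trials are appended using $O(1)$ bits. By (B1), the total length is $NH(S)+o(N)$. Let $\Omega$ consist of all the $Z$'s and hash functions.

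Fix $k$ and a possibly empty $\mathbf A$, and put $Y=(W^{k-1},Z^M,\bar{\mathbf A}^M)$. The variable $\iota=-\log p(W_k|Y)$ is a sum of $M$ independent bounded terms of mean $h_k(\mathbf A)$.

Let $G^j$ be the first $j$ bits of segment $k$. Given $(W_k,Y)$, the values hashed to $G^j$ have expected total conditional probability at most $2^{-\iota}+2^{-j}$. Jensen's inequality therefore gives
$$
H(G^j|Y,\Omega)\ge \mathbb E\min\{\iota,j\}-1\ge\min\{Mh_k(\mathbf A),j\}-O(\sqrt M).
$$
This entropy is also at most $\min\{Mh_k(\mathbf A),j\}$. Hence its increments $e_j\in[0,1]$ satisfy
$$
\sum_j\big|e_j-\mathbf 1[j\le Mh_k(\mathbf A)]\big|=o(M).\tag{B2}
$$

For $\mathbf A=\emptyset$, decode $W_k$ as the unique $w$ that matches the segment and has $-\log p(w|Y)\le Mh_k+\frac12M^{2/3}$. By Chebyshev's inequality and a union bound, the error probability tends to zero. Thus $W_1,\dots,W_L$ can be decoded in turn, and they give $S^N$.

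By Fano's inequality, $W^{k-1}$ has entropy $o(M)$ given $\Omega$ and the earlier segments. Conditioning on those segments in place of $W^{k-1}$ raises each $e_j$, and raises their sum by at most this entropy. So (B2) also holds for the entropy of each bit given $\mathbf A^N$, $\Omega$ and all earlier bits of the code.

*Step 3: fixing the code.* Each summand in (B2) is affine in $e_j\in[0,1]$. The sum is therefore the average over $\omega$ of the corresponding sum for the deterministic code with $\Omega=\omega$. By Markov's inequality, some $\omega$ has vanishing decoding error and satisfies (B2) for all of the finitely many $k$ and $\mathbf A$.

Let $K^*(\mathbf A)$ consist of the positions $Mh_k(\mathbf A)<j\le Mh_k$ in each segment $k$. Subtracting the entropies for $\mathbf A$ from those for $\emptyset$ gives
$$
\sum_j\big|g_j(\mathbf A)-\mathbf 1[j\in K^*(\mathbf A)]\big|=o(N).
$$
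This sum bounds both $d(\mathbf A)$ and $\frac12|K(\mathbf A)\triangle K^*(\mathbf A)|$. Within a segment the intervals share their right endpoint, so
$$
\Big|\bigcap_{\mathbf A\in\alpha}K^*(\mathbf A)\Big|=M\sum_k\min_{\mathbf A\in\alpha}\big(h_k-h_k(\mathbf A)\big)+O(1).
$$
Equation (B1) and the choice of $\ell$ complete the proof. ∎

Call a sequence of deterministic codes *universal for $F$* if it has length $NH(S)+o(N)$ and vanishing decoding error, and realizes the decomposition with redundancy $F$ on every finite system with target $S$.

**Lemma 2.** *Suppose disclosures $V^{(r)}$ of $S$ satisfy $F_{V^{(r)}}\to F$ on every system with target $S$. Then there is a universal sequence of codes for $F$.*

*Proof.* Enumerate the systems, of all sizes, in which $p(\mathbf r|s)$ is rational. Apply Lemma 1 to $V^{(r)}$, the first $r$ systems and $\eta=1/r$, letting $r$ grow sufficiently slowly with $N$. The resulting sequence works for every rational system. Its length is at least $NH(S)-o(N)$ by Fano's inequality.

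Approximate any other system by a rational system $\mathbf R'$ on the same alphabets, coupled maximally to it given $S$. Then $\rho_{\mathbf A}=H(\mathbf A|\mathbf A')+H(\mathbf A'|\mathbf A)$ can be made arbitrarily small for all $\mathbf A$. Comparing both gains with $g_j(\mathbf A,\mathbf A')$ and using the chain rule gives
$$
\sum_j|g_j(\mathbf A)-g_j(\mathbf A')|\le I(X^m;\mathbf A'^N|\mathbf A^N)+I(X^m;\mathbf A^N|\mathbf A'^N)\le N\rho_{\mathbf A}.
$$
Consequently,
$$
d(\mathbf A)\le d(\mathbf A')+N\rho_{\mathbf A},\qquad
|K(\mathbf A)\triangle K(\mathbf A')|\le d(\mathbf A)+d(\mathbf A')+N\rho_{\mathbf A}.
$$
The same argument gives $\sum_k|f_k(\mathbf A)-f_k(\mathbf A')|\le\rho_{\mathbf A}$ for every disclosure. So $F(\alpha)$ differs between the two systems by at most $\sum_{\mathbf A\in\alpha}\rho_{\mathbf A}$. Now let $N\to\infty$, and then let every $\rho_{\mathbf A}\to0$. ∎

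**Theorem 1.** *Every finite target has a universal sequence of codes for $I_{\min}$.*

*Proof.* Number the outcomes $1,\dots,q$ and ask the questions (6) in lexicographic order of $(i,s)$. For an event $E$, put
$$
\Phi_{\mathbf A}(E)=\Pr(E)\,D\big(p(\mathbf a|E)\|p(\mathbf a)\big),
$$
with value zero if $E$ is null. The mutual information between $\mathbf A$ and a finite partition is the sum of $\Phi_{\mathbf A}$ over its cells.

Let $E_{i,s}$ be the event that all answers before question $(i,s)$ are negative. That question splits $E_{i,s}$ into $\{T=i,S=s\}$ and a remainder $E^+_{i,s}$. The remainder is the next event of the same family, or is empty after the last question. Thus
$$
f_{i,s}(\mathbf A)=\frac{p(s)}rI(S=s;\mathbf A)+\Phi_{\mathbf A}(E^+_{i,s})-\Phi_{\mathbf A}(E_{i,s}).\tag{B3}
$$
With $u=r-i$ and $\theta=\Pr(S\ge s)$, we have
$$
\Pr(E_{i,s})=\frac{u+\theta}r,\qquad \frac{p(s'|E_{i,s})}{p(s')}=\frac{u+\mathbf 1[s'\ge s]}{u+\theta}.
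$$
Data processing and the inequality $D\le\chi^2\log e$ give
$$
0\le\Phi_{\mathbf A}(E_{i,s})\le\frac{\theta(1-\theta)\log e}{r(u+\theta)}\le\frac{\log e}{r(u+1)}.
$$
These bounds do not depend on $\mathbf A$, and their sum over $(i,s)$ is at most $q\log(er)/r$. Minimizing (B3) over $\mathbf A\in\alpha$ and summing proves Eq. (7). Lemma 2 now applies. ∎

**Theorem 2.** *Every finite target has a universal sequence of codes for $I_{\rm ray}$.*

*Proof.* Fix $r\ge2$. Consider states $(s,j)$ with $0\le j\le r$, where all states with $j=0$ are identified as the centre. Attach to $(s,j)$ the distribution $\mu_{s,j}=(1-j/r)p+(j/r)\delta_s$ on outcomes of $S$.

Start a Markov chain at the centre. From there it moves to $(s,1)$ with probability $p(s)$. For $0<j<r$ it moves from $(s,j)$ to $(s,j\pm1)$ with equal probabilities, and the states $(s,r)$ are absorbing.

The transition matrix $\Gamma$ satisfies $\sum_y\Gamma(x,y)\mu_y=\mu_x$. We may therefore generate the chain from $S$, moving from $x$ to $y$ with probability $\Gamma(x,y)\mu_y(S)/\mu_x(S)$. By induction and Bayes' rule, the unconditional transitions are $\Gamma$, and the posterior of $S$ given any path ending at $x$ is $\mu_x$.

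Disclose each move in several steps, one for each state $x$. The step for $x$ reports the move if it starts at $x$, and is blank otherwise. Its gain is the probability of being at $x$ multiplied by the gain of a move from $x$. The latter is $\sum_sp(s)\phi_{s,\mathbf A}(1/r)$ at the centre and $\frac12\Delta\phi_{s,\mathbf A}(j/r)$ at an interior state $(s,j)$, where
$$
\Delta\phi(t)=\phi(t+1/r)+\phi(t-1/r)-2\phi(t).
$$
Stop at a fixed time by which absorption has probability at least $1-1/r$, and then disclose $S$. Both this last step and the omitted moves have total gain at most $(\log q)/r$.

By the gambler's ruin formulas, the unstopped chain makes on average $r$ visits to the centre and $2p(s)(r-j)$ visits to an interior state $(s,j)$. The centre contributes $O(1/r)$, because $\phi(1/r)=O(1/r^2)$. Hence
$$
F_V(\alpha)=\sum_sp(s)\,\frac1r\sum_{j=1}^{r-1}\Big(1-\frac jr\Big)\min_{\mathbf A\in\alpha}r^2\Delta\phi_{s,\mathbf A}(j/r)+O(1/r).
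$$

Now
$$
r^2\Delta\phi(t)=r\int[1-r|u-t|]_+\,J(u)\,du,
$$
which tends to $J(t)$ locally uniformly on $(0,1)$. For $t=j/r<1$ we have $(1-t)[1-r|u-t|]_+\le1-u$ on $[0,1]$. Also $(1-u)J(u)\le J(0)$, because $p_u\ge(1-u)p_0$. It follows that $(1-t)r^2\Delta\phi(t)\le2J(0)$. Dominated convergence gives $F_V\to I_{\rm ray}$, and Lemma 2 applies. ∎

**Lemma 3.** *Let $S$ be binary with $p(1)=\epsilon\in(0,1)$, and put $\epsilon'=\epsilon/(1-\epsilon)$. Let $\phi_{\mathbf A}$ and $J_{\mathbf A}$ be given by Eq. (9) for outcome 1, with the ray extended back to $t=-\epsilon'$. For sources $\mathbf A,\mathbf B$, define*
$$
\psi(t)=\int_0^t(t-u)\,[J_{\mathbf A}(u)-J_{\mathbf B}(u)]_+\,du.
$$
*Every decomposition realized on this system satisfies*
$$
U(\mathbf A\setminus\mathbf B)\le\epsilon\,\psi(1)+(1-\epsilon)\,\psi(-\epsilon').
$$

*Proof.* Taylor's formula gives $0\le\psi\le\phi_{\mathbf A}$. Both $\psi$ and $\psi-\phi_{\mathbf A}+\phi_{\mathbf B}$ are continuous and convex on $[-\epsilon',1]$.

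Take any code. With subscripts denoting trials, put
$$
Y_i=(\mathbf A_1,\dots,\mathbf A_{i-1},\mathbf B_{i+1},\dots,\mathbf B_N).
$$
Replacing $\mathbf B$ by $\mathbf A$ one trial at a time gives the telescoping identity
$$
g_j(\mathbf A)-g_j(\mathbf B)=\sum_i\big[I(X_j;\mathbf A_i|X^{j-1},Y_i)-I(X_j;\mathbf B_i|X^{j-1},Y_i)\big].\tag{B4}
$$

Define
$$
\tau_{ij}=\frac{\Pr(S_i=1|X^j,Y_i)-\epsilon}{1-\epsilon}.
$$
For each $i$, this is a martingale in $j$ with values in $[-\epsilon',1]$. It starts at zero because $Y_i$ is independent of $S_i$. Given $S_i$, the sources in trial $i$ are independent of $(X^j,Y_i)$. Therefore $I(X^j,Y_i;\mathbf A_i)=\mathbb E\phi_{\mathbf A}(\tau_{ij})$, and likewise for $\mathbf B$.

The $i$th term of (B4) is thus the increment of $\mathbb E(\phi_{\mathbf A}-\phi_{\mathbf B})(\tau_{ij})$ from $j-1$ to $j$. By the two convexity properties, it is at most the increment of $\mathbb E\psi(\tau_{ij})$, and the latter is nonnegative. Summing over $j$ gives
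$$
\sum_j[g_j(\mathbf A)-g_j(\mathbf B)]_+\le\sum_i\mathbb E\psi(\tau_{im})\le N\big[\epsilon\psi(1)+(1-\epsilon)\psi(-\epsilon')\big].
$$
The last step bounds $\psi$ by its chord and uses $\mathbb E\tau_{im}=0$. Finally, $|K(\mathbf A)\setminus K(\mathbf B)|$ exceeds the left side by at most $d(\mathbf A)+d(\mathbf B)$, which is $o(N)$ for a realization. ∎

*Remark.* In the first example of Section IV, $J_{R_1}=\frac{\log e}{4-t^2}\le\frac{\log e}{4-4t^2}=J_{R_2}$ on $(-1,1)$. Hence $\psi=0$ and $U(R_1\setminus R_2)=0$.

**Theorem 3.** *Let $\Pi$ be defined on all finite systems with $n$ source variables, satisfy (O), and count bits. On each system there are nonnegative numbers $\pi^s(\beta)$ such that*
$$
\Pi=\sum_sp(s)\pi^s,\qquad\sum_{\beta\preccurlyeq\{\mathbf A\}}\pi^s(\beta)=I(S=s;\mathbf A).\tag{B5}
$$
*Moreover, for all sources $\mathbf A,\mathbf B$,*
$$
U(\mathbf A\setminus\mathbf B)\le\sum_sp(s)\int_0^1(1-t)[J_{s,\mathbf A}-J_{s,\mathbf B}]_+\,dt.\tag{B6}
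$$
*In particular, $I_\cap\le I_{\min}$ on all antichains and $I_\cap\ge I_{\rm ray}$ on pairs.*

*Proof.* Write $P=p(\mathbf r)$ and $Q_s=p(\mathbf r|s)$. For $0<\epsilon<\min_sp(s)$, each
$$
Q'_s=\frac{P-\epsilon Q_s}{1-\epsilon}
$$
is a distribution, and $\sum_sp(s)Q'_s=P$.

Let $\Pi^{s,\epsilon}$ be the atoms of the system whose binary target selects $Q_s$ with probability $\epsilon$ and $Q'_s$ otherwise. Let $\Pi'$ be the atoms of the system whose target selects $Q'_s$ with probability $p(s)$. All these systems have source distribution $P$, so (O) gives
$$
\sum_sp(s)\Pi^{s,\epsilon}=\epsilon\Pi+(1-\epsilon)\Pi'.\tag{B7}
$$

All atoms are nonnegative, since they count bits. The distribution $Q'_s$ lies at $t=-\epsilon'$ on the ray from $P$ to $Q_s$, and $\phi_{s,\mathbf A}(-\epsilon')=O(\epsilon^2)$. Hence the atoms of $\Pi'$ sum to $O(\epsilon^2)$, while
$$
\sum_{\beta\preccurlyeq\{\mathbf A\}}\Pi^{s,\epsilon}(\beta)=\epsilon I(S=s;\mathbf A)+O(\epsilon^2).
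$$
The vectors $\Pi^{s,\epsilon}/\epsilon$ are therefore bounded, and converge to limits $\pi^s$ along some sequence $\epsilon\to0$. Dividing (B7) by $\epsilon$ proves (B5).

Next apply Lemma 3 to each binary system. Its function $\psi$ is built from $J_{s,\mathbf A}$ and $J_{s,\mathbf B}$, so it does not depend on $\epsilon$, and $\psi(-\epsilon')=O(\epsilon^2)$. Dividing by $\epsilon$, passing to the limit and averaging over $s$ proves (B6).

Finally, (B5) and nonnegativity give $\sum_{\beta\preccurlyeq\alpha}\pi^s(\beta)\le I(S=s;\mathbf A)$ for each $\mathbf A\in\alpha$, so $I_\cap\le I_{\min}$. Subtracting (B6) from $I(S;\mathbf A)$ gives $I_\cap\ge I_{\rm ray}$ on pairs. ∎

**Theorem 4.** *Fix $n\ge2$. A decomposition defined on all finite systems with $n$ source variables counts bits and satisfies (O) and (C) if and only if its redundancy is $I_{\min}$.*

*Proof.* The Williams–Beer decomposition counts bits by Theorem 1. It satisfies (O) by Eq. (1) and the linearity of Möbius inversion. A common subsystem raises every value of $I_{\min}$ by $I(C;C')$, which gives (C).

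For the converse, we first rewrite (B6). Fix $s$, draw $\mathbf a$ from $p(\mathbf a|s)$, and put $\lambda_{\mathbf A}=\ln[p(\mathbf a|s)/p(\mathbf a)]$. Expanding $t(1-t)(p_1-p_0)^2=(p_t-p_0)(p_1-p_t)$ in Eq. (9) gives
$$
t(1-t)J_{s,\mathbf A}(t)=\log e\,\Big(1-\mathbb E\frac1{1-t+te^{\lambda_{\mathbf A}}}\Big).
$$
Let $\sigma(x)=1/(1+e^{-x})$, and define the integrable function
$$
w_s(x)=\log e\,\big(\mathbb E\sigma(x-\lambda_{\mathbf B})-\mathbb E\sigma(x-\lambda_{\mathbf A})\big).
$$
The substitution $x=\ln\frac{1-t}t$ yields
$$
\int_0^1(1-t)[J_{s,\mathbf A}-J_{s,\mathbf B}]_+\,dt=\int_{\mathbb R}[w_s]_+,\qquad
\int_{\mathbb R}w_s=I(S=s;\mathbf A)-I(S=s;\mathbf B).
$$

Now adjoin a common subsystem. Let $C$ be uniform on $\{1,\dots,k\}$, and let $\zeta$ be independent and uniform on $[0,b]$. Let $C'$ be a uniformly random subset of size $\lceil ke^{-\zeta}\rceil$ that contains $C$. Given any value $c$ of $C$,
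$$
\ln\frac{p(C'|c)}{p(C')}=\ln\frac k{\lceil ke^{-\zeta}\rceil}=:\xi.
$$
For the outcome $(s,c)$ of the enlarged system, the independent variable $\xi$ is thus added to both $\lambda_{\mathbf A}$ and $\lambda_{\mathbf B}$.

By (C), the enlargement does not change $U(\mathbf A\setminus\mathbf B)$, since the bottom atom is not part of it. Applying (B6) to the enlarged system therefore gives
$$
U(\mathbf A\setminus\mathbf B)\le\sum_sp(s)\int\big[\mathbb E\,w_s(x-\xi)\big]_+\,dx.
$$
As $k\to\infty$, $\xi\to\zeta$ uniformly. Translation is continuous in $L^1$, so we may replace $\mathbb E\,w_s(x-\xi)$ by the convolution $w_s*\nu_b$, where $\nu_b$ is the uniform density on $[0,b]$. As $b\to\infty$,
$$
\Big\|w_s*\nu_b-\Big(\int w_s\Big)\nu_b\Big\|_1\le\int|w_s(y)|\min\{2,2|y|/b\}\,dy\longrightarrow0.
$$
We conclude that
$$
U(\mathbf A\setminus\mathbf B)\le\sum_sp(s)\big[I(S=s;\mathbf A)-I(S=s;\mathbf B)\big]_+.\tag{B8}
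$$

Form $U^s(\mathbf A\setminus\mathbf B)$ from $\pi^s$ as $U$ is formed from $\Pi$. By (B5) and nonnegativity,
$$
U^s(\mathbf A\setminus\mathbf B)\ge\big[I(S=s;\mathbf A)-I(S=s;\mathbf B)\big]_+.
$$
Since $U=\sum_sp(s)U^s$, inequality (B8) forces equality for every $s$.

Given $\alpha$ and $s$, choose $\mathbf A\in\alpha$ with the least specific information. Then $U^s(\mathbf A\setminus\mathbf B)=0$ for all $\mathbf B\in\alpha$. So every $\beta\preccurlyeq\{\mathbf A\}$ with $\pi^s(\beta)>0$ satisfies $\beta\preccurlyeq\alpha$, and hence
$$
\sum_{\beta\preccurlyeq\alpha}\pi^s(\beta)=I(S=s;\mathbf A)=\min_{\mathbf B\in\alpha}I(S=s;\mathbf B).
$$
Averaging over $s$ gives $I_\cap=I_{\min}$. ∎

## REFERENCES

[1] P. L. Williams and R. D. Beer, *Nonnegative decomposition of multivariate information*, arXiv:1004.2515.

[2] M. Harder, C. Salge, and D. Polani, *Bivariate measure of redundant information*, Phys. Rev. E **87**, 012130 (2013).

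[3] A. Liardi, K. J. A. Down, G. Blackburne, M. Neri, and P. A. M. Mediano, *The mathematical landscape of partial information decomposition*, arXiv:2603.06678.

[4] N. Bertschinger, J. Rauh, E. Olbrich, J. Jost, and N. Ay, *Quantifying unique information*, arXiv:1311.2852.

[5] A. Kolchinsky, *A novel approach to the partial information decomposition*, arXiv:1908.08642.

[6] R. G. James, J. Emenheiser, and J. P. Crutchfield, *Unique information and secret key agreement*, arXiv:1811.01745.

[7] J. Rauh, P. K. Banerjee, E. Olbrich, and J. Jost, *Unique information and secret key decompositions*, arXiv:1901.08007.

[8] J. Rauh, *Secret sharing and shared information*, arXiv:1706.06998.

[9] *A theory of higher-order interactions through mereological refinement*, arXiv:2612.39013.

[10] N. Van Santen, Y. Rosseel, and D. Marinazzo, *Between Hi-Fi and MMI: the overlap of redundancy and synergy in partial information decomposition*, arXiv:2611.08131.

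[11] E. Arıkan, *Source polarization*, Proc. IEEE ISIT (2010).

[12] S. H. Hassani, S. B. Korada, and R. Urbanke, *The compound capacity of polar codes*, Proc. Allerton Conference (2009).

[13] C. Finn and J. T. Lizier, *Pointwise partial information decomposition using the specificity and ambiguity lattices*, arXiv:1801.09010.

[14] P. H. Matthias, A. Makkeh, M. Wibral, and A. J. Gutknecht, *Novel inconsistency results for partial information decomposition*, arXiv:2512.16662.

[15] D. Slepian and J. K. Wolf, *Noiseless coding of correlated information sources*, IEEE Trans. Inf. Theory **19**, 471 (1973).

[16] A. B. Barrett, *Exploration of synergistic and redundant information sharing in static and dynamical Gaussian systems*, Phys. Rev. E **91**, 052802 (2015).

[17] I. Csiszár and P. Narayan, *Capacity of a shared secret key*, Proc. IEEE ISIT (2010).

[18] S. Verdú, *On channel capacity per unit cost*, IEEE Trans. Inf. Theory **36**, 1019 (1990).

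[19] J. Körner and K. Marton, *Comparison of two noisy channels*, in *Topics in Information Theory* (North-Holland, 1977).

[20] A. Makkeh, A. J. Gutknecht, and M. Wibral, *Introducing a differentiable measure of pointwise shared information*, Phys. Rev. E **103**, 032149 (2021).

[21] T. Mages, E. Anastasiadi, and C. Rohner, *Non-negative decomposition of multivariate information: from minimum to Blackwell-specific information*, Entropy **26**, 424 (2024).

[22] L. Pomatto, P. Strack, and O. Tamuz, *Stochastic dominance under independent noise*, J. Polit. Econ. **128**, 1877 (2020).

[23] P. Gács and J. Körner, *Common information is far less than mutual information*, Probl. Control Inf. Theory **2**, 149 (1973).

[24] C. T. Li and A. El Gamal, *Strong functional representation lemma and applications to coding theorems*, IEEE Trans. Inf. Theory **64**, 6967 (2018); arXiv:1701.02827.

[25] I. Csiszár and J. Körner, *Broadcast channels with confidential messages*, IEEE Trans. Inf. Theory **24**, 339 (1978).

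[26] R. J. Aumann and M. Maschler, *Repeated Games with Incomplete Information* (MIT Press, 1995).
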